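# Online Scheduling on Related Machines for General Target Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs arrive one at a time and must be scheduled on $m$ uniformly related machines so as to minimize a symmetric, convex and monotone function of the machine loads. Epstein and Tassa solved the offline preemptive version for all such functions. We determine how much faster the machines of an online algorithm must be, in the worst case over speeds and target functions, if it is to match the offline optimum. The required factor is $\Theta((\log m/\log\log m)^2)$. For separable target functions it is $\Theta(\log m/\log\log m)$. For symmetric norms the factor is the usual competitive ratio, and we prove a lower bound of $(\log m)^{1/2-o(1)}$. Up to the $o(1)$ in the exponent, this matches the $O(\sqrt{\log m})$ upper bound of Chen, Im and Sirri, whose lower bound had exponent about $0.29$. Our algorithms are deterministic and never preempt. Our lower bounds hold for randomized preemptive algorithms.

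**Keywords:** Online scheduling, Preemptive scheduling, Related machines, Convex target functions, Symmetric norms.

## 1 Introduction

An instance of our problem has three parts:

- $m$ machines with speeds $s_1\ge\dots\ge s_m>0$.
- A continuous target function $f:\mathbb R_+^m\to\mathbb R$ that is symmetric, convex and non-decreasing in each argument.
- A sequence of jobs with positive weights.

A machine of speed $s$ processes $s$ units of weight per unit of time. A preemptive schedule may split a job among machines and time intervals, but may not run two parts of a job simultaneously. The *load* $\lambda_j$ is the time at which machine $j$ finishes. We write $f_{opt}$ for the least value of $f(\lambda)$ over all preemptive schedules.

Epstein and Tassa [7] showed that $f_{opt}$ is the value of a convex program, and they built an optimal schedule from its solution. Their construction can take the jobs one by one in any order, provided that the optimal loads are given in advance. We ask what it costs to do without that information. An *online* algorithm knows the speeds and $f$, and it must fix the complete schedule of each job before it sees the next one.

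For general $f$, the ratio $f(\lambda)/f_{opt}$ is not a useful measure. Composing $f$ with a steep function can inflate this ratio without changing the optimal schedules. We therefore use speed augmentation [10], as was done for general costs of flow time in [9].

**Definition 1.1** *An online algorithm has speed factor $\rho$ for $f$ if its loads satisfy $\mathbb E\,f(\lambda/\rho)\le f_{opt}$ for every fixed job sequence. The expectation is over the random choices of the algorithm, if it makes any.*

In other words, the algorithm would match the optimum if its machines were $\rho$ times faster. When $f$ is a norm, the definition says exactly that the algorithm is $\rho$-competitive.

Constant competitive ratios are known for the makespan, both without preemption [2] and with it [5], and for all $\ell_p$-norms [8]. Chen, Im and Sirri [4] recently treated all monotone symmetric norms. They gave an $O(\sqrt{\log m})$-competitive algorithm and a lower bound of $\Omega((\log m/\log\log m)^{\alpha})$, where $\alpha=\log_4(3/2)\approx0.29$, and they left the correct exponent open. Separable functions $\sum_j g(\lambda_j)$ are a classical subject offline [1, 6]. Online guarantees for convex functions other than norms, such as those of [11], depend on a bound on the growth of the function. We know of no earlier result for the whole class of [7].

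The table gives the best possible speed factor, in the worst case over the speeds and over the functions in each class.

| Target functions | Speed factor | Source |
|---|---|---|
| $\ell_p$-norms | $\Theta(1)$ | [8] |
| Monotone symmetric norms | $(\log m)^{1/2-o(1)}$ | Theorem 4.5; upper bound from [4] |
| Separable, convex, monotone | $\Theta(\log m/\log\log m)$ | Theorems 4.2 and 4.3 |
| Symmetric, convex, monotone | $\Theta((\log m/\log\log m)^2)$ | Theorems 3.5 and 3.6 |

The upper bounds are attained by deterministic non-preemptive algorithms, measured against the preemptive optimum. The lower bounds apply to randomized preemptive algorithms, even when they are measured against the non-preemptive optimum. So neither preemption nor randomization changes the table. For comparison, every monotone symmetric norm admits an $O(\log m)$-competitive algorithm even on unrelated machines [4]. Dropping homogeneity thus costs more than passing to unrelated machines.

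Section 2 reduces scheduling to an allocation problem in $O(\log m)$ variables and describes the machines used in our lower bounds. Section 3 presents the algorithm for a general target function and shows that its speed factor is optimal up to a constant. Section 4 treats separable functions and then norms.

The two tools of Section 2 are close to tools of [4]. That paper groups the machines by speed rank and admits a job to a group only after enough jobs of its size have arrived. It also encodes the coordinates of an auxiliary game by sums of largest loads, a device related to the embedding of unconditional bases in symmetric ones [12]. We prove the versions that we need, since we require them for preemptive schedules and for functions that are not norms. Our contribution lies in the algorithms and hard instances of Sections 3 and 4.

## 2 Properties of schedules

Let $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ be the entries of $\lambda$ in sorted order, and let $\mathrm{Top}_k(\lambda)=\sum_{j\le k}\lambda_{(j)}$. We use the standard fact [13, Chapter 3] that, for every target function,

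$$\mathrm{Top}_k(\lambda)\le \mathrm{Top}_k(\lambda')\ \text{ for all }k\quad\Longrightarrow\quad f(\lambda)\le f(\lambda').\tag{1}$$

Part (i) of the next proposition gives the constraints of the program in [7].

**Proposition 2.1** *Consider any preemptive schedule with loads $\lambda$, and let $k\le m$.*

*(i) Any $k$ jobs have total weight at most $\sum_{j\le k}s_j\lambda_{(j)}$. For $k=m$, this also bounds the total weight of all jobs.*

*(ii) The work that $k$ given jobs receive on machines of speed at most $s$ is at most $s\,\mathrm{Top}_k(\lambda)$. The same bound holds for the total work of $k$ given machines of speed $s$.*

**Proof.** At time $\tau$, at most $n(\tau)=|\{j:\lambda_j>\tau\}|$ machines are busy. Hence $k$ jobs occupy at most $\min(k,n(\tau))$ machines. They are processed at a rate of at most $s_1+\dots+s_{\min(k,n(\tau))}$. On machines of speed at most $s$, the rate is at most $s\min(k,n(\tau))$. Now integrate over $\tau$, noting that $n(\tau)\ge j$ exactly when $\tau<\lambda_{(j)}$. The bound for all jobs follows in the same way, and the last claim is immediate. $\square$

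### 2.1 An allocation problem

Let $L=\lfloor\log_2m\rfloor$. Put $G_0=\{1\}$ and $G_i=\{2^{i-1}+1,\dots,2^i\}$ for $1\le i\le L$. Every machine of $G_i$ has speed at least $\sigma_i:=s_{2^i}$.

For $y=(y_0,\dots,y_L)\ge0$, let $\hat y$ be the load vector that equals $y_i/(2^i\sigma_i)$ on $G_i$ and is zero on the machines after $2^L$. Set $F(y)=f(\hat y)$. This function is convex and monotone.

**Definition 2.2** *A request has a type $u\in\{0,\dots,L\}$ and a positive volume. It is served by dividing its volume among the coordinates $0,\dots,u$. Let $V_u$ be the total volume of the requests of type at most $u$. A vector $y\ge 0$ is a cover if $\sum_{i\le u}y_i\ge V_u$ for all $u$. The least value of $F$ on a cover is denoted $F_{opt}$.*

The minimum exists, because every cover dominates a cover whose entries sum to $V_L$. We write $Y$ for the vector of total volumes that an algorithm has placed on the coordinates.

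**Proposition 2.3** *A job sequence can be converted online into a request sequence with $F_{opt}\le f_{opt}$. Any way of serving these requests can be converted online into a non-preemptive schedule with $\lambda\le48\hat Y$.*

**Proof.** Round each weight up to a power of two. We keep a stock of reserved slots on the machines, and a job takes a free slot of its rounded weight $p$. Each machine runs its jobs without idle time.

Suppose that the $a$th job of rounded weight $p$ finds no free slot. Put $u=\min(L,\lfloor\log_2a\rfloor)$ and issue a request of type $u$ and volume $2^up/12$. If coordinate $i$ receives volume $\eta_i$, reserve $\lfloor24\eta_i/(|G_i|p)\rfloor$ slots of weight $p$ on each machine of $G_i$. This gives at least
$$2\cdot2^u-\sum_{i\le u}|G_i|=2^u$$
slots, and we keep exactly $2^u$ of them. The load of a machine in $G_i$ is at most $24Y_i/(|G_i|\sigma_i)$. Since $|G_i|\ge 2^{i-1}$, we get $\lambda\le48\hat Y$.

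Let $a_p$ be the number of jobs of rounded weight $p$. Their requests are issued at $a=1,2,4,\dots,2^L$, and then once every $2^L$ jobs. Together these requests keep at most $2a_p$ slots, so $V_L$ is at most the total weight of the jobs. For $u<L$ and $k=2^u$, those of type at most $u$ keep at most $2\min(k,a_p)$ slots.

Let $W_k$ be the total weight of the $k$ heaviest jobs, or of all jobs if there are fewer. We claim that
$$\sum_p p\min(k,a_p)\le6W_k.$$
This is clear if there are fewer than $k$ jobs. Otherwise, let $p^*$ be the rounded weight of the $k$th heaviest job. The terms with $p>p^*$ sum to at most $2W_k$, and the others sum to at most $2kp^*\le4W_k$. This proves the claim, and it follows that $V_u\le W_{2^u}$.

Finally, let $\lambda^*$ be an optimal load vector and put $y_i=2^i\sigma_i\lambda^*_{(2^i)}$. Then $y_i$ bounds the sum of $s_j\lambda^*_{(j)}$ over $2^i\le j<2^{i+1}$, $j\le m$. By Proposition 2.1(i), $y$ is a cover. Also $\hat y_j\le\lambda^*_{(j)}$ for all $j$, so $F(y)\le f_{opt}$. $\square$

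An online allocation with $F(Y/\rho)\le F_{opt}$ therefore gives speed factor $48\rho$.

**Comment.** Offline, the requests can be served within any cover by taking them in order of increasing type. Hence there is always a non-preemptive schedule with $f(\lambda/48)\le f_{opt}$. This is why the non-preemptive upper bounds of [4, 8] also hold against the preemptive optimum.

Call $y$ *regular* if the entries of $\hat y$ are non-increasing. A regular vector satisfies $y_{i+1}\le2y_i$. For any $y\ge0$, define
$$y_i^\sharp=2^i\sigma_i\max_{j\ge i}\frac{y_j}{2^j\sigma_j}.$$

**Lemma 2.4** *The vector $y^\sharp$ is regular, dominates $y$, is monotone in $y$, and satisfies $F(y^\sharp/2)\le F(y)$.*

**Proof.** Only the last claim needs an argument. Fix $\tau\ge0$, and let $G_j$ be the last group on which $\hat y$ exceeds $\tau$, if there is one. Then $\widehat{y^\sharp}$ has $2^j\le2|G_j|$ entries above $\tau$. Integrating over $\tau$ gives $\mathrm{Top}_k(\widehat{y^\sharp})\le2\,\mathrm{Top}_k(\hat y)$ for every $k$. Now apply (1). $\square$

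### 2.2 Layered machines

In our lower bounds the machines form *levels*. Level $i$ has $n_i$ machines of speed $\bar s_i$. The speeds decrease with $i$, and $n_i$ divides $n_{i+1}$. Any machines left over receive the speed of the last level and are listed after it. Define the monotone symmetric norms
$$z_i(\lambda)=\bar s_i\,\mathrm{Top}_{n_i}(\lambda).$$

A *batch* of type $u$ and volume $v$ consists of $n_u$ jobs of weight $v/n_u$. It can be spread evenly, without preemption, over any level $i\le u$. The *geometric system* with parameter $Q$ has $n_i=Q^{2i}$ and $\bar s_i=Q^{-i}$ for $1\le i\le N$. It needs at most $2Q^{2N}$ machines.

**Proposition 2.5** *(i) In any preemptive schedule, level $i$ does at most $z_i(\lambda)$ work. A batch of type $u$ receives at most $z_u(\lambda)$ work from level $u$ and all later machines together.*

*(ii) In the geometric system, suppose that volume $y_j$ is spread evenly over level $j$ for each $j$, with no idle time. Then $z_i(\lambda)\le\sum_jQ^{-|i-j|}y_j$.*

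**Proof.** Part (i) is Proposition 2.1(ii). In part (ii), each machine of level $j$ has load $y_jQ^{-j}$. So level $j$ contributes at most $Q^{-i}Q^{2\min(i,j)}y_jQ^{-j}=Q^{-|i-j|}y_j$ to $z_i$. $\square$

## 3 An online algorithm for a general target function

### 3.1 The algorithm

Let $\ell=\lceil\frac14\log_2(L+2)\rceil$. Divide the coordinates $0,\dots,L$ into *windows* of $\ell$ consecutive coordinates. Divide the windows into *bands* of $\ell$ consecutive windows. The last window and the last band may be shorter. The first coordinate $i_I$ of a window $I$ is its *head*. Every regular vector satisfies
$$\sum_{i\in I}y_i\le2^\ell y_{i_I}.\tag{2}$$

Time now counts requests. Let $v_I(t)$ be the total volume of the first $t$ requests whose types lie in $I$. Let $y(t)=(y^*)^\sharp$, where $y^*$ is an optimal cover of the first $t$ requests.

For a band with first coordinate $\beta$, and a window $I$ in that band, define
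$$Z(t)=\max_{s\le t}\sum_{i<\beta}y_i(s),\qquad b_I(t)=\max\{y_i(s):\ s\le t,\ i\text{ is a head},\ \beta\le i\le i_I\}.$$
Both quantities are non-decreasing in $t$. Put $\kappa=\ell2^\ell$ and $\Lambda=2^{\ell+1}\kappa$.

**Algorithm 3.1** *Let the type of the $t$th request lie in window $I$.*

1. *Compute $y(t)$, and update $Z$ and $b_I$ for all bands and windows.*
2. *Choose a head that attains $b_I(t)$. Place as much of the request there as possible, subject to the total volume ever placed by $I$ in this step being at most $\Lambda b_I(t)$. Call this volume local.*
3. *If a volume $e>0$ remains, choose $s\le t$ that attains $Z(t)$ for the band of $I$. Place $e\,y_i(s)/Z(t)$ on each coordinate $i<\beta$. Call this volume exported.*

The budget $\Lambda$ is much larger than the factor $\kappa$ needed to account for the local part of a cover. As a result, once a window can be served locally, it exports nothing until its volume has grown by a factor of $2^\ell$.

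### 3.2 Analysis

Call a window $I$ *active* at time $t$ if $v_I(t)>2\kappa b_I(t)$. A window that exports at time $t$ has $v_I(t)>\Lambda b_I(t)$, so it is active.

**Lemma 3.2** *At every time $t$, the active windows of a band have total volume at most $2Z(t)$. In particular, $Z(t)>0$ whenever Step 3 is executed.*

**Proof.** Let $A$ be this total, and let $I$ be the last active window of the band. Since $y(t)$ is a regular cover, (2) gives
$$A\le Z(t)+\kappa b_I(t)\le Z(t)+v_I(t)/2\le Z(t)+A/2.\qquad\square$$

Fix a time $T$, and let $B=\{y\ge0:F(y)\le F_{opt}\}$, where $F_{opt}$ refers to the first $T$ requests. The set $B$ is convex and closed under decreasing coordinates. In particular, $aB+a'B=(a+a')B$ for $a,a'\ge0$. The optimum does not decrease over time, so Lemma 2.4 gives $y(t)\in2B$ for all $t\le T$.

**Lemma 3.3** *The vector of local volumes lies in $O(L^{3/2}\ell)\,B$.*

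**Proof.** Consider the last time that a window uses a given head $i$. The budget in Step 2 shows that this window has placed at most $\Lambda\max_{s\le T}y_i(s)$ on $i$. At most $\ell$ windows use $i$, so the vector of local volume on $i$ lies in $2\ell\Lambda B$. There are $O(L/\ell)$ heads, and $\Lambda=2\ell4^\ell=O(\ell\sqrt L)$. $\square$

**Lemma 3.4** *The vector of volumes exported by one band lies in $O(L)\,B$.*

**Proof.** We may assume that $Z(T)>0$. For an integer $j$, let *phase* $j$ consist of the times $t\le T$ with $2^j\le Z(t)<2^{j+1}$. Let $J$ be the phase of $T$, and put $j_0=J-3L$. Let $e_{I,j}$ be the volume exported by $I$ in phase $j$. By Lemma 3.2, $e_{I,j}<2^{j+2}$.

An export of volume $e$ in phase $j$ adds a vector dominated by $e2^{-j}y(s)$. We treat recent and old phases separately.

*Phases $j\ge j_0$.* Since $y(s)\in2B$, it is enough to show that
$$\sum_{j=j_0}^J\ \sum_Ie_{I,j}2^{-j}=O(L).\tag{3}$$
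By Lemma 3.2, the windows that are active at the last time of phase $j$ contribute at most $4$ to the inner sum. Over all these phases, they contribute $O(L)$.

To bound the other terms, fix $I$. Let $j_1<j_2<\cdots$ be the phases, from $j_0$ on, in which $I$ exports but at whose last time it is inactive. Let $U_k$ be the value of $v_I$ at the last export of $I$ in phase $j_k$. Then
$$e_{I,j_k}\le U_k<2^{j_k+2}.$$
If $t$ is the last time of phase $j_k$, then $U_k\le2\kappa b_I(t)$. Any later export requires $v_I>\Lambda b_I(t)$. Hence $U_{k+1}>2^\ell U_k$.

It follows that the terms with $U_k\le2^{j_0}$ contribute at most $2$ to (3). The remaining $U_k$ lie between $2^{j_0}$ and $2^{J+2}$. There are at most $(3L+2)/\ell+1$ of them, and each contributes at most $4$. The band has at most $\ell$ windows, so (3) follows.

*Phases $j<j_0$.* A vector $y(s)$ used in phase $j$ is regular and has $y_0(s)<2^{j+1}$. So the entries of $\hat y(s)$ sum to at most $2^{L+j+1}/\sigma_0$.

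Let $s'$ attain $Z(T)$. By regularity, $y_0(s')\ge2^{J-L}$, so the first entry of $\hat y(s')$ is at least $2^{J-L}/\sigma_0$. Put $\theta_j=2^{2L+1+j-J}$. Then $\mathrm{Top}_k(\hat y(s))\le\theta_j\mathrm{Top}_k(\hat y(s'))$ for every $k$, and (1) gives $y(s)\in2\theta_jB$.

The exports of phase $j$ therefore lie in $8\ell\theta_jB$. Finally, $\sum_{j<j_0}8\ell\theta_j\le16\ell2^{-L}=O(1)$. $\square$

There are $O(L/\ell^2)$ bands. Lemmas 3.3 and 3.4 thus give $Y\in O(L^2/\ell^2)\,B$. Combining this with Proposition 2.3, we obtain the upper bound.

**Theorem 3.5** *For all speeds and every symmetric, convex and monotone target function, there is a deterministic non-preemptive online algorithm with speed factor $O((\log m/\log\log m)^2)$. The implied constant is absolute.*

### 3.3 A matching lower bound

The instance has $k$ rounds of $k$ batches each. In round $j$, the algorithm is forced to put a large part of every batch on level $j$. The offline schedule needs that level only for the most recent batch, because the target function tolerates more load on slow machines as its value rises.

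**Theorem 3.6** *For every sufficiently large $m$, there are speeds and a symmetric, convex and monotone target function for which every randomized preemptive online algorithm has speed factor $\Omega((\log m/\log\log m)^2)$. This holds even against the non-preemptive optimum.*

**Proof.** Let $K=24k^3$, and take the geometric system with $Q=K^2$ and $N=2k$. It needs at most $2K^{8k}$ machines, so we can take $k=\Theta(\log m/\log\log m)$.

The input consists of the steps $t=(j,u)$. The round $j$ runs from $1$ to $k$, and within each round $u$ runs from $2k$ down to $k+1$. Step $(j,u)$ releases a batch of type $u$ and volume $K^j$. Define the monotone symmetric norms
$$S(\lambda)=\sum_{i\le k}\frac{z_i(\lambda)}{K^i},\qquad R_t(\lambda)=\max\left\{\frac{S(\lambda)}5,\ \max_{i\le u,\ i\ne j}\frac{z_i(\lambda)}{3K^{j-1}}\right\}.$$

*The offline schedules.* After step $t=(j,u)$, spread the latest batch over level $j$, and spread every other batch over the level equal to its type. Let $\lambda^t$ be the resulting load vector.

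Every level has volume $y_i\le2K^j$. The levels $i\le u$ other than $j$ have $y_i\le2K^{j-1}$, and the levels $i<j$ are empty. By Proposition 2.5(ii),
$$z_i(\lambda^t)\le y_i+\frac{4K^j}{Q-1}\le y_i+K^{j-1}.$$
For $i<j$, the same proposition gives $z_i(\lambda^t)\le3K^jQ^{i-j}$. Consequently:

- $z_i(\lambda^t)\le3K^j$ for all $i$;
- $z_i(\lambda^t)\le3K^{j-1}$ for $i\le u$, $i\ne j$;
- $S(\lambda^t)\le3\sum_iK^{-|i-j|}\le5$.

These bounds show that $R_{t'}(\lambda^t)\le1$ for $t'=t$ and for every later step $t'$.

*The target function.* Define recursively $C_t=1+\sum_{t'<t}C_{t'}R_{t'}(\lambda^t)$, and set
$$f(\lambda)=\sum_tC_t\max\{R_t(\lambda)-1,0\}.$$
This function is symmetric, convex and monotone, and $f(\lambda^t)\le C_t$.

The input may stop after any step. An algorithm with speed factor $\rho$ therefore satisfies $\mathbb E\max\{R_t(\lambda)/\rho-1,0\}\le1$ after step $t$. Hence
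$$\mathbb E\,R_t(\lambda)\le2\rho\quad\text{after step }t.\tag{4}$$

*The online schedule.* Assume that $\rho\le k^2$, since otherwise there is nothing to prove. By Proposition 2.5(i), the batch of step $(j,u)$ receives at most $\sum_{i\le u,\,i\ne j}z_i(\lambda)$ work outside level $j$. By (4), the expectation of this sum is at most $12k\rho K^{j-1}\le K^j/2$.

So level $j$ does at least $kK^j/2$ work in expectation during round $j$. At the end of the input, $\mathbb E\,z_j(\lambda)\ge kK^j/2$ for every $j\le k$, and thus $\mathbb E\,S(\lambda)\ge k^2/2$. On the other hand, (4) gives $\mathbb E\,S(\lambda)\le10\rho$. We conclude that $\rho\ge k^2/20$. $\square$

## 4 Two classes of target functions

### 4.1 Separable functions

Let $f(\lambda)=\sum_jg(\lambda_j)$, where $g$ is convex and non-decreasing. Then $F$ is a sum of convex functions of single coordinates. In this case optimal covers can be chosen to increase over time. The proof is an exchange argument of a kind familiar in discrete convex analysis [14].

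**Lemma 4.1** *Let $y$ be an optimal cover whose entries sum to $V_L$. After a new request arrives, there is an optimal cover $y'\ge y$ whose entries sum to the new total $V'_L$.*

**Proof.** Among the new optimal covers with sum $V'_L$, choose $y'$ closest to $y$ in the $\ell_1$-distance. Let
$$E_k=\sum_{j\le k}(y'_j-y_j)-(V'_k-V_k),\qquad E_{-1}=E_L=0.$$
Thus $E_k$ is the slack of $y'$ in constraint $k$ minus the slack of $y$ in that constraint. Also $E_k-E_{k-1}\le y'_k-y_k$.

Suppose that $y'_i<y_i$. Then $E_i<E_{i-1}$, and there are two cases.

- If $E_{i-1}>0$, let $j<i$ be the least index with $E_j,\dots,E_{i-1}>0$. The constraints $j,\dots,i-1$ are slack for $y'$.
- Otherwise $E_i<0$. Let $j>i$ be the least index with $E_j\ge0$. The constraints $i,\dots,j-1$ are slack for $y$.

In both cases $E_j>E_{j-1}$, so $y'_j>y_j$. Move a small amount from coordinate $j$ to coordinate $i$ in $y'$, and move the same amount from $i$ to $j$ in $y$. Both vectors remain covers of their respective requests.

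By convexity and separability, the sum of their costs does not increase. The cost of $y$ cannot decrease, so the modified $y'$ is optimal. It is closer to the original $y$, which is a contradiction. $\square$

**Theorem 4.2** *For all speeds and every separable, convex and monotone target function, there is a deterministic non-preemptive online algorithm with speed factor $O(\log m/\log\log m)$.*

**Proof.** Lemmas 4.1 and 2.4 give, online, a coordinatewise non-decreasing sequence of regular covers $y(t)$ with $F(y(t)/2)\le F_{opt}$. Use the windows of Section 3.1, and let $\nu=O(L/\ell)$ be their number.

Give each window $I$ a private allowance of $y_i(t)$ on every coordinate $i<i_I$, and of $2^\ell y_{i_I}(t)$ on its head. By (2), these allowances sum to at least $v_I(t)$. They never decrease, so each request fits into the unused allowance of its window.

Therefore $Y\le(\nu+2^\ell)y(t)$, where $\nu+2^\ell=O(L/\ell)$. Proposition 2.3 completes the proof. $\square$

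A single fixed function shows that this bound is tight.

**Theorem 4.3** *Let $f(\lambda)=\sum_j\exp(\lambda_j^2)$. For every sufficiently large $m$, there are speeds for which every randomized preemptive online algorithm has speed factor $\Omega(\log m/\log\log m)$. This holds even against the non-preemptive optimum.*

**Proof.** Subtracting a constant, we may take $f=\sum_jg(\lambda_j)$ with $g(x)=e^{x^2}-1$. Note that $g(x)\ge x^2$ for all $x$, and $g(x)\le2x^2$ for $0\le x\le1$.

Let $k\ge2$, $K=16k^4$, $v=\sqrt{(k-1)\ln K}$ and $c_i=K^{2k-i}$. Level $0$ is one machine of speed $1$. For $1\le i\le k$, put
$$n_i=K^{2k+2i},\qquad\bar s_i=vK^{-2k-i/2},\qquad\text{so that}\qquad n_i\bar s_i^2=v^2/c_i.$$
At most $3K^{4k}$ machines are needed, so we can take $k=\Theta(\log m/\log\log m)$.

Release batches of volume $v$ and of types $u=k,k-1,\dots,1$. A batch of type $i$ that is spread over level $i$ creates loads $\sqrt{c_i/n_i}\le1$, so it costs at most $2c_i$. A batch on level $0$ costs $g(v)\le c_{k+1}$. After the batch of type $u$, place it on level $0$ and place the earlier batches on their own levels. This shows that the optimum is at most $4c_{u+1}$.

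Suppose that an algorithm has speed factor $\rho\le k$. After the batch of type $u$, it satisfies $\mathbb E\|\lambda\|_2\le2\rho\sqrt{c_{u+1}}$. By the Cauchy–Schwarz inequality, for $1\le i\le u$,
$$\mathbb E\,z_i(\lambda)\le\bar s_i\sqrt{n_i}\,\mathbb E\|\lambda\|_2\le\frac{2\rho v}{\sqrt K}\le\frac v{2k}.$$
By Proposition 2.5(i), each batch therefore receives at least $v/2$ expected work on level $0$.

The final expected load of that machine is at least $kv/2$, while the final optimum is at most $4c_2$. Jensen's inequality gives
$$\exp\big((kv/2\rho)^2\big)\le4c_2+1\le K^{4k-4}=\exp(4v^2).$$
Hence $\rho\ge k/4$. $\square$

### 4.2 Symmetric norms

The preceding instances use the fact that the shape of a sublevel set of $f$ changes with its value. For a norm the shape is fixed, and a different construction is needed.

The input will be a sequence of $D$ batches drawn at random. Each batch can be placed on one of several levels, and the correct choice is determined only by later batches. We need nearly all of the algorithm's mistakes to add up in the norm, while using only about $D^2$ levels. To achieve this, we attach to each batch a short label that encodes part of the past. The labels are built from Reed–Solomon codes and are inspired by tree codes [15].

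#### 4.2.1 A family of sets with small intersections

Fix $r\ge2$, and put
$$h=r^2,\qquad d=2^r,\qquad q=2h,\qquad D=d^h=2^{r^3}.$$
Consider the tree whose nodes are the nonempty strings of length at most $h$ over $\{1,\dots,d\}$. Its $D$ leaves are ordered lexicographically. A *left sibling* of a node is obtained by decreasing its last symbol.

A *coloring* $c$ assigns one of $q$ colors to each node. For a leaf $x$, let $o_c(x)$ be the list of colors of its $h$ nonempty prefixes. The *history* of a node is the list, in a fixed order, of the colors of all left siblings of all its nonempty prefixes. A history has fewer than $hd$ entries.

Let $\mathbb F$ be the field with $d^r$ elements. Identify the strings of length $r$ with the elements of $\mathbb F$, and identify the colors with distinct elements of $\mathbb F$. For a node $w$, let $p_{c,w}$ be the polynomial over $\mathbb F$ whose coefficient list is the history of $w$.

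Write a leaf as $x=X_1X_2\cdots X_r$, in blocks of length $r$. Its *label* is
$$a_c(x)=\big(p_{c,X_1\cdots X_{b-1}}(X_b)\big)_{b=2}^r\in\mathbb F^{\,r-1}.$$

Let $\mathcal U$ be the set of all triples $(x,a,o)$, where $x$ is a leaf, $a\in\mathbb F^{\,r-1}$, and $o$ is a list of $h$ colors. Its size $N$ is at most $D^2q^h$. Each coloring defines two subsets of $\mathcal U$:
$$P(c)=\{(x,a_c(x),o_c(x)):x\text{ a leaf}\},$$
$$\Phi(c)=\{(x,a_c(x),o):x\text{ a leaf},\ o\text{ differs from }o_c(x)\text{ in all }h\text{ positions}\}.$$

**Lemma 4.4** *For all colorings $c,c'$, we have $|\Phi(c)\cap P(c')|\le M:=r\,d^r(hd)^r$.*

**Proof.** The intersection corresponds to the set $\mathcal X$ of leaves $x$ with two properties: $a_c(x)=a_{c'}(x)$, and $c$ and $c'$ disagree on every nonempty prefix of $x$. Assume that $\mathcal X$ is nonempty, and let $x^0$ be its first leaf.

Consider another leaf $x\in\mathcal X$. Suppose that it first differs from $x^0$ at position $l$, which lies in block $b$. The length-$l$ prefix of $x^0$ is a left sibling of the length-$l$ prefix of $x$, and $c$ and $c'$ disagree on it. Hence every prefix of $x$ of length at least $l$ has different histories under $c$ and $c'$.

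We count these leaves for a fixed $b$. The blocks before $X_b$ agree with $x^0$, and there are at most $d^r$ choices for $X_b$. Now let $b'>b$, and suppose that $w=X_1\cdots X_{b'-1}$ has been chosen. The polynomials $p_{c,w}$ and $p_{c',w}$ are distinct and have degree less than $hd$. Equality of the labels requires them to agree at $X_{b'}$, which leaves fewer than $hd$ choices.

Summing over $b$ gives $|\mathcal X|\le1+rd^r(hd)^{r-1}\le M$. $\square$

#### 4.2.2 The scheduling instance

**Theorem 4.5** *For every sufficiently large $m$, there are speeds and a monotone symmetric norm for which every randomized preemptive online algorithm has competitive ratio at least*
$$\sqrt{\log m}\cdot\exp\big(-O((\log\log m)^{2/3}\log\log\log m)\big)=(\log m)^{1/2-o(1)}.$$
*This holds even against the non-preemptive optimum.*

**Proof.** Let $K=4ND$, and take the geometric system with $N$ levels and $Q=K^2$. Identify the levels with the triples of $\mathcal U$ so that the triples with the same pair $(x,a)$ form an interval, which we call a *cluster*. Number the clusters in order, and let $\gamma(i)$ be the number of the cluster of level $i$. Define
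$$\zeta_i(\lambda)=\frac{z_i(\lambda)}{K^{\gamma(i)}},\qquad f(\lambda)=\max\left\{\max_i\zeta_i(\lambda),\ \frac1M\max_c\sum_{i\in\Phi(c)}\zeta_i(\lambda)\right\}.$$
Then $f$ is a monotone symmetric norm.

Choose a coloring $c$ uniformly at random, and go through the leaves in order. For leaf $x$, release a batch whose type is the last level of the cluster $(x,a_c(x))$. Its volume is $K^\gamma$, where $\gamma$ is the number of that cluster.

*The offline schedule.* Spread the batch of $x$ over level $(x,a_c(x),o_c(x))$. Since $|\gamma(i)-\gamma(j)|\le|i-j|$, Proposition 2.5(ii) gives
$$\zeta_i\le\mathbf 1[i\in P(c)]+\sum_{j\ne i}K^{-|i-j|}\le\mathbf 1[i\in P(c)]+\frac1N.$$
By Lemma 4.4, this schedule has cost at most $2$.

*The online schedule.* Let $\lambda$ be the algorithm's final load vector. Expectations are over both $c$ and the algorithm's random choices. We show that
$$\mathbb E\,f(\lambda)\ge\frac{3D}{8M}.\tag{5}$$
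We may assume that $\mathbb E\,f(\lambda)\le D$.

Let $\alpha_{x,o}$ be the fraction of the batch of $x$ that is processed on level $(x,a_c(x),o)$. Work on machines after the cluster is counted with the last level of the cluster. Proposition 2.5(i) gives
$$\zeta_{(x,a_c(x),o)}(\lambda)\ge\alpha_{x,o}.$$
By the same proposition, the fraction of the batch processed on earlier clusters is at most $Nf(\lambda)/K$. Its expectation is at most $1/4$, so $\mathbb E\sum_o\alpha_{x,o}\ge3/4$.

The batches up to and including that of $x$ depend only on the colors of left siblings of prefixes of leaves $x'\le x$. No such node is a prefix of $x$, since that would imply $x<x'$. Hence $o_c(x)$ is uniformly distributed and independent of these batches and of the fractions $\alpha_{x,o}$.

Conditional on these data, each triple $(x,a_c(x),o)$ lies in $\Phi(c)$ with probability $(1-1/q)^h\ge1/2$. Therefore
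$$M\,\mathbb E\,f(\lambda)\ge\mathbb E\sum_{i\in\Phi(c)}\zeta_i(\lambda)\ge\frac12\sum_x\mathbb E\sum_o\alpha_{x,o}\ge\frac{3D}8.$$
This proves (5). For some fixed coloring, the competitive ratio is thus at least $3D/(16M)=2^{r^3-O(r^2)}$.

*The number of machines.* We need at most $2K^{4N}$ machines, and $N\le D^2q^h=2^{2r^3+O(r^2\log r)}$. So for a suitable constant $C$, the construction fits whenever $\log_2m\ge2^{2r^3+Cr^2\log r}$.

Take the largest such $r$. Then $\log_2m\le2^{2r^3+O(r^2\log r)}$ and $r=\Theta((\log\log m)^{1/3})$. The ratio is at least $\sqrt{\log m}\cdot2^{-O(r^2\log r)}$, as claimed. $\square$

**Comment.** Theorem 3.1 of [4] gives a deterministic non-preemptive $O(\sqrt{\log m})$-competitive algorithm for every monotone symmetric norm on related machines. By the comment after Proposition 2.3, this bound also holds against the preemptive optimum. The optimal exponent for norms is therefore $1/2$, with or without preemption and randomization. We have not determined the lower-order factor.
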